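# The radar simplex method: Pivoting on a random piecewise linear barrier matches straight line complexity up to a polynomial factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parametric simplex method is a next-break-point method: it visits every break point of a one-dimensional piecewise linear concave (OPLC) function. The best path-following methods pay only for the number of lines needed to approximate such functions, known as the straight line complexity. We show that a pivoting method can do the same.

Given a linear program with $n$ variables, $m$ equations and a well-centered starting point, we interpolate the logarithmic barrier on randomly scaled geometric grids. We run the parametric simplex method on the resulting program and add one line search after each halving of the parameter. A halving takes at most $3n^{3/2}$ pivots in expectation. With probability one the method stops at an exact optimum. Its expected number of iterations is $O(n^{5/2}m\log n\cdot S)$, where $S$ is the straight line complexity, and every run takes $\Omega(S/n)$ iterations.

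In expectation, the method is therefore within a polynomial factor of every method that follows a polygonal path in a wide neighborhood of the central path. For minimum-cost generalized flows, its expected number of iterations is polynomial in $n$ alone. We work with exact real numbers, and the pivots are those of the piecewise linear program, not of the original polyhedron.

**Keywords:** Piecewise linear concave function, line search, next-break-point method, parametric simplex method, central path, straight line complexity.

## 1 Introduction

In this paper we construct a simplex method whose number of iterations is governed by the shape of certain one-dimensional piecewise linear concave (OPLC) functions, and not by their number of break points.

The question comes from the radar method of Beltran-Royo [Bel07]. That method is an exact line search for OPLC functions, designed to pass many break points in one iteration. It serves as a subroutine for maximizing a piecewise linear concave function of several variables, which is a linear program. We ask whether the same economy is possible for the whole linear program. The classical parametric simplex method [GS55, Dan63] does not have it, since it spends one pivot on each break point of an OPLC function.

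Polynomial bounds on the number of parametric pivots are known for random and perturbed data [Bor87, ST04], for well-conditioned polyhedra [DH16], and under assumptions on scaling and tolerances [BBHK25]. For arbitrary rational data, Kelner and Spielman [KS06] gave a randomized polynomial simplex method. It pivots on a sequence of perturbed and rescaled auxiliary polytopes, and its bound grows with the bit size of the input. The framework of Tardos [Tar86] reduces such a dependence to the bit size of the constraint matrix.

Interior point methods have much finer guarantees. Vavasis and Ye [VY96] cross each almost straight part of the central path in one step, and a scaling-invariant version is given in [DHNV20]. Allamigeon, Dadush, Loho, Natura and Végh [ADL+22] identified the quantity that controls path following, the *straight line complexity*. It counts the lines needed to approximate $n$ OPLC functions attached to the program. They deduced that interior point methods are not worse than the shadow vertex simplex method, in a precise sense and up to a polynomial factor. The straight line complexity is polynomial in $n$ for minimum-cost generalized flows [DKN+24], and it can be exponential in general [ABGJ18].

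We prove a result in the opposite direction. The *radar simplex method* uses only ratio tests and ordinary pivots, applied to a randomly interpolated barrier problem. From a well-centered start, its expected number of iterations equals the straight line complexity up to a factor polynomial in $n$, on every instance (Theorem 2 and Corollary 1). To our knowledge, no such bound was known for a simplex method that does not call another linear programming algorithm.

The closest results concern other kinds of paths. Dadush, Kober and Koh [DKK26] bound circuit walks by the straight line complexity, but consecutive circuit directions need not come from adjacent bases. Short edge paths exist on suitable extended formulations [KK23], and they can be computed if linear programs are solved by other means [BS26]. A strongly polynomial algorithm for linear programming has recently been announced [SP26]; we do not use it.

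Several of our ingredients are known. The piecewise linear simplex method is treated in [Fou85]. Counting pivots as crossings of boundaries is customary in probabilistic analyses [Bor87, DH16]. The decomposition of the central path into polarized intervals, and the idea that a few singular values control each interval, are from [ADL+22]. We also use two facts on volume sampling [DW18, HKPV06], which we prove where needed. The new observations are the following two.

- The basis held by the parametric method follows the volume sampling law exactly.
- On a polarized interval, the run repeats itself up to scaling, except near a few values of the parameter. One line search skips the repetitions.

Section 2 fixes the problem and the notation, and Section 3 describes the method. Section 4 contains the convergence proofs. Section 5 applies them to several families of instances, and Section 6 concludes.

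## 2 Statement of the problem

We consider the linear program

$$v^*=\min\{c^Tx \mid Ax=b,\ x\ge 0\}, \tag{1}$$

where $A$ is a real $m\times n$ matrix of rank $m$ and $1\le m<n$. A *basis* is a set $B$ of $m$ indices such that $A_B$ is nonsingular.

A *pair* for the data $(b,c)$ is a point $(x,s)$ with $Ax=b$ and $s=c-A^Ty$ for some $y$. It is *feasible* if $x,s\ge0$ and *positive* if $x,s>0$. Its *gap* $x^Ts=c^Tx-b^Ty$ is an affine function of the pair, and a feasible pair with gap zero is optimal. Two pairs for the same data satisfy

$$(x-x')^T(s-s')=0. \tag{2}$$

As is usual for path following, we assume that we are given a positive pair $(x^0,s^0)$ which, after scaling $c$, satisfies

$$1/2\le x_i^0s_i^0\le 2,\qquad i=1,\dots,n. \tag{3}$$

Section 5.2 recalls how to arrange this. Our objective is to compute an optimal pair.

We use the following standard fact [Meg89]. If a positive pair exists, then for each $w>0$ there is exactly one positive pair with $x_is_i=w_i$ for all $i$. By the implicit function theorem, it depends smoothly on $(w,b,c)$. The choice $w_i=t$ gives the *central path*.

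For $g\ge0$ let

$$\varphi_i(g)=\max\{x_i\mid Ax=b,\ x\ge0,\ c^Tx\le v^*+g\}.$$

The maximum is finite because $x^Ts^0$ is bounded on this set. Each $\varphi_i$ is a nonnegative, nondecreasing OPLC function.

**Definition 1** [ADL+22] For $0<\eta\le1$, let $\sigma_\eta(\varphi_i)$ be the least number of closed intervals that cover $[0,n]$ and on each of which some affine function lies between $\eta\varphi_i$ and $\varphi_i$. The *straight line complexity* of (1) is $S_\eta=\sum_i\sigma_\eta(\varphi_i)$. We write $S=S_{1/(4n)}$.

Note that $S_\eta\ge n$, and that $S_\eta$ does not change when the variables are rescaled.

We also recall an inequality from [ADL+22]. If a feasible pair has gap $g>0$ and $x_is_i\ge\theta g/n$ with $\theta>0$, then

$$\frac{\theta}{2n}\,\varphi_i(g)\le x_i\le\varphi_i(g). \tag{4}$$

The upper bound holds because $c^Tx\le v^*+g$. For the lower bound, let $x'$ attain $\varphi_i(g)$. Then $x_i's_i\le c^Tx'-b^Ty\le2g\le 2nx_is_i/\theta$.

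## 3 The radar simplex method

Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1)$, and define the grids

$$G_i=\{2^{U_i+k}\mid k\in\mathbb Z\}.$$

These are the only random choices. Let $\psi_i$ be the piecewise linear interpolant of $\frac12\log_2$ on $G_i$. It is concave, and for $\xi\in G_i$ it has slope $1/\xi$ on $[\xi/2,\xi]$.

**Definition 2** A *homotopy* consists of a partition $(P,Z)$ of $\{1,\dots,n\}$ and of data $b(t),c(t)$, affine in $t$, that admit a positive pair for every $t>0$. We put

$$(\alpha_i(t),\beta_i(t))=(1,t)\ \text{ for } i\in P,\qquad (\alpha_i(t),\beta_i(t))=(t,1)\ \text{ for } i\in Z.$$

The homotopy with the constant data $(b,c)$ and a given set $Z$ is denoted by $H_Z$.

A homotopy describes the piecewise linear programs

$$\min\Big\{c(t)^Tx-t\sum_i\psi_i\big(x_i/\alpha_i(t)\big)\ \Big|\ Ax=b(t),\ x>0\Big\}. \tag{5}$$

For $H_\emptyset$, the optimal value of (5) is an OPLC function of $t$. In general it has infinitely many break points, which accumulate at $0$.

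**Definition 3** A *state* is a basis $B$ together with a vector $\xi\in G_1\times\dots\times G_n$. Its *line* is the unique pair $(x(t),s(t))$ for $(b(t),c(t))$ such that

$$x_j(t)=\alpha_j(t)\xi_j\quad(j\notin B),\qquad s_i(t)=\beta_i(t)/\xi_i\quad(i\in B).$$

The state is *valid* at $t>0$ if $t/2\le x_i(t)s_i(t)\le t$ for all $i$. An index is *tight* if one of its two inequalities is an equality. An *event* is a value $t$ together with a state that is valid at $t$ and has a tight index.

The line is affine in $t$, and validity is equivalent to

$$\frac{\alpha_i\xi_i}{2}\le x_i\le\alpha_i\xi_i\quad(i\in B),\qquad \frac{\beta_j}{2\xi_j}\le s_j\le\frac{\beta_j}{\xi_j}\quad(j\notin B). \tag{6}$$

These inequalities are linear in $t$. A state is therefore valid on an interval, whose ends are found by a ratio test.

Conditions (6) say that each $s_i$ is a supergradient of $t\psi_i(\cdot/\alpha_i)$ at $x_i$. Thus a valid state is an optimal basic solution of (5). Geometrically, $(x_i,s_i)$ lies on a descending staircase: on a horizontal segment if $i\in B$, and on a vertical one otherwise. The tight indices are those at a corner.

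To *follow* a homotopy, we move $t$ to the end of the interval of validity and make the usual pivot on the tight index $r$.

- If $r\notin B$, we make a primal pivot. Keep $s$ and the other nonbasic $x_j$ fixed. Move $x_r$ from its corner along the adjacent horizontal segment, adjusting $x_B$ to preserve $Ax=b(t)$. Stop when some $\ell\in B\cup\{r\}$ reaches the end of its segment. The new basis is $(B\cup\{r\})\setminus\{\ell\}$.
- If $r\in B$, we make a dual pivot. This is the same operation with $x$ and $s$, basic and nonbasic, and horizontal and vertical interchanged.

The case $\ell=r$ also counts as a pivot.

Since $2G_i=G_i$, the staircases do not depend on $Z$ when $t$ is an integer power of two. At such a value we can pass from one homotopy $H_Z$ to another while keeping the basis and the pair. The method uses this freedom.

**Radar simplex method**

Step 1. *Initialization:* Choose any basis $B$ and then draw the grids. Consider the homotopy with $P=B$ and data $b(t)=A\hat x(t)$, $c(t)=\hat s(t)$, where $\hat x_i(t)=\alpha_i(t)x_i^0$ and $\hat s_i(t)=\beta_i(t)s_i^0$. Choose $\xi$ such that
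$$\xi_i/2<x_i^0<\xi_i\quad(i\in B),\qquad 1/(2\xi_j)<s_j^0<1/\xi_j\quad(j\notin B).$$
Starting from $(B,\xi)$, follow this homotopy from $t=0^+$ up to $t=1$.

Step 2. *Next-break-point steps:* Call the current pair $(x',s')$. Follow $H_\emptyset$ from $t$ down to $t/2$, and replace $t$ by $t/2$. Call the new basis $B$ and the new pair $(x,s)$.

Step 3. *Radar step:* Pass to $H_Z$, where
$$Z=\{j\notin B\mid x_j<x_j'\}\cup\{i\in B\mid s_i\ge s_i'\}.$$
By one ratio test, compute the lower end $t^*\ge0$ of the interval of validity of the current state.

Step 4. *Stopping criterion:* If $t^*=0$, stop and return $(x(0),s(0))$. Otherwise let $t$ be the smallest integer power of two with $t\ge t^*$, move to $(x(t),s(t))$, and go to Step 2.

An *iteration* is a pivot or a radar step. We call $[2^{-p-1},2^{-p}]$ the *period* $p$, for $p=0,1,\dots$

**Remark 1** a) The vector $\xi$ of Step 1 exists with probability one. Its state is valid for small $t>0$, because $x_i(0)=x_i^0$ for $i\in B$ and $s_j(0)=s_j^0$ for $j\notin B$. At $t=1$, the pairs of this homotopy are those of (1).

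b) The returned pair is a limit of feasible pairs whose gaps tend to zero, so it is optimal.

c) With the tableau $A_B^{-1}A$, an iteration takes $O(mn)$ arithmetic operations. In addition, Step 1 rounds $n$ numbers to the grids, and each Step 4 rounds one number to a power of two.

d) The radar step does not change the basis. It shares with the method of [Bel07] the purpose of passing many break points at once, but not its formula.

## 4 Convergence issues

### 4.1 Linear convergence of the radar simplex method

Fix a homotopy. For $t>0$ and $\omega\in\mathbb R^n$, consider the positive pair with $x_is_i=t\,2^{\omega_i}$. Let $\mathcal N(t)$ be the set of these pairs with $\omega\in[-1,0]^n$. For each basis $B$ define a smooth map $\Phi_B$ by

$$\Phi_B(t,\omega)_j=\log_2\frac{x_j}{\alpha_j(t)}\quad(j\notin B),\qquad \Phi_B(t,\omega)_i=\log_2\frac{\beta_i(t)}{s_i}\quad(i\in B).$$

This map does not depend on the grids. The states with basis $B$ that are valid at $t$ correspond exactly to the solutions of

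$$\Phi_B(t,\omega)\in U+\mathbb Z^n,\qquad \omega\in[-1,0]^n. \tag{7}$$

The index $i$ is tight if and only if $\omega_i\in\{-1,0\}$.

**Lemma 1 (Nondegeneracy)** *With probability one:*

*a) No valid state has two tight indices, and none has a tight index when $t$ is a power of two.*

*b) When $t$ is a power of two, at most one state is valid.*

*c) A pivot at $\bar t$ produces a state that remains valid for some interval beyond $\bar t$.*

**Proof:** a) The excluded points $(t,\omega)$ lie on countably many smooth manifolds of dimension $n-1$. Their images under the maps $\Phi_B$ have measure zero.

b) Let two valid states have pairs $(x,s)$ and $(x',s')$, and let $B$ be the basis of the first. The staircases descend, so $(x_i-x_i')(s_i-s_i')\le0$ for all $i$. By (2), all these products vanish.

For $i\in B$, the point $(x_i,s_i)$ is interior to a horizontal segment, so a vanishing product forces $s_i'=s_i$. Likewise $x_j'=x_j$ for $j\notin B$. Hence the pairs coincide. A pair without tight indices determines its state.

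c) By symmetry it is enough to consider a primal pivot. Let $h$ be the direction in which $x$ moves, so that $Ah=0$. For $i\in B\cup\{r\}$, let $\lambda_i(t)$ be the height of the horizontal segment used by $x_i$.

The old line has $s_i(t)=\lambda_i(t)$ on $B$. Just beyond $\bar t$ it violates the constraint of $r$, that is, $h_r(s_r-\lambda_r)<0$. The new line has $s_i'(t)=\lambda_i(t)$ on the new basis. Since $h^Ts=h^Ts'$, we get

$$h_\ell(s_\ell'-\lambda_\ell)=h_r(s_r-\lambda_r)<0.$$

This says that the constraint of $\ell$ which is tight at $\bar t$ holds just beyond $\bar t$. By a), all other constraints of the new state are strict at $\bar t$. ∎

The method uses finitely many homotopies, and from now on we assume that Lemma 1 holds for all of them.

For a positive pair, let $D$ be the diagonal matrix with entries $D_i=\sqrt{x_i/s_i}$, and put

$$\pi_B=\frac{\det(A_BD_B)^2}{\det(AD^2A^T)}$$

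for each set $B$ of $m$ indices. By the Cauchy–Binet formula these numbers add up to one. They form the *volume sampling* law.

Given a pair in $\mathcal N(t)$ and a basis $B$, consider the affine line of pairs through it on which $x_j/\alpha_j$ ($j\notin B$) and $s_i/\beta_i$ ($i\in B$) are constant. With derivatives taken along this line, let

$$\nu_{B,i}=t\,\frac{d}{dt}\ln\frac{x_is_i}{t},\qquad R(t)=\max_{(x,s)\in\mathcal N(t)}\ \max_i\ \sum_B\pi_B|\nu_{B,i}|.$$

**Lemma 2 (Counting events)** *The expected number of events with $t$ in an interval $J$ is at most*

$$2n\int_J R(t)\,d\log_2t.$$

**Proof:** We first show that

$$|\det\partial_\omega\Phi_B|=\pi_B. \tag{8}$$

Fix $t$. Let $V$ be diagonal with entries $\sqrt{x_is_i}$, and let $\Pi$ be the orthogonal projection onto the row space of $AD$. Differentiating $x_is_i=t2^{\omega_i}$ gives

$$D^{-1}dx+D\,ds=(\ln2)\,V\,d\omega.$$

The first term on the left lies in the kernel of $AD$, and the second in its row space. They are therefore the images of the right side under $I-\Pi$ and $\Pi$. It follows that $\partial_\omega\Phi_B=V^{-1}WV$, where $W$ has the rows of $-\Pi$ on $B$ and the rows of $I-\Pi$ outside $B$.

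Choose an orthogonal matrix $Q=(Q^1\ Q^2)$ with $\Pi=Q^1(Q^1)^T$. Up to the order of its rows, $WQ$ is block diagonal. One block consists of the rows of $-Q^1$ in $B$, and the other of the rows of $Q^2$ outside $B$. Complementary minors of an orthogonal matrix have the same absolute value, which here is $\sqrt{\pi_B}$. This proves (8).

Now let $\tau=\log_2t$. The map $\Phi_B$ is constant on the line used to define $\nu_B$, and $d\omega/d\tau=\nu_B$ on that line. Hence $\partial_\tau\Phi_B=-(\partial_\omega\Phi_B)\nu_B$.

Restrict $\Phi_B$ to one of the $2n$ facets $\omega_i=-1$ or $\omega_i=0$. Its Jacobian matrix in the variables $\tau$ and $\omega_k$, $k\ne i$, is $\partial_\omega\Phi_B$ with column $i$ replaced by $\partial_\tau\Phi_B$. The absolute value of its determinant is thus $\pi_B|\nu_{B,i}|$.

Since $U$ is uniform on the unit cube, the area formula shows that the expected number of solutions of (7) on this facet is the integral of $\pi_B|\nu_{B,i}|$. Each facet has volume one in the variables $\omega_k$. Summing over bases and facets gives the result. ∎

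**Theorem 1** *The expected number of pivots made by Step 2 in any given period is at most $3n^{3/2}$. Hence, for $0<\varepsilon<1$, a feasible pair with gap at most $n\varepsilon$ is reached within $(3n^{3/2}+1)\lceil\log_2(1/\varepsilon)\rceil$ expected iterations after Step 1.*

**Proof:** Distinct pivots give distinct events of $H_\emptyset$. By Lemma 2 it suffices to show that $R(t)\le\sqrt{2n}$ for this homotopy.

On the line of a basis $B$, the vector $x$ is constant and $s_B$ is proportional to $t$. The vector $\bar s=s-t\,ds/dt$ therefore vanishes on $B$, and it differs from $s$ by an element of the row space of $A$. Moreover $\nu_{B,j}=-\bar s_j/s_j$ for every $j$.

Let $\hat A$ be $AD$ with the additional row $(Ds)^T$. For $j\notin B$, its minor on $B\cup\{j\}$ is $\pm\det(A_BD_B)D_j\bar s_j$. For fixed $j$, the Cauchy–Binet formula gives

$$\sum_B\pi_B(D_j\bar s_j)^2\le\frac{\det(\hat A\hat A^T)}{\det(AD^2A^T)}\le\|Ds\|^2=x^Ts\le nt.$$

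Since $(D_js_j)^2=x_js_j\ge t/2$, we obtain $\sum_B\pi_B\nu_{B,j}^2\le2n$. The Cauchy–Schwarz inequality gives $R(t)\le\sqrt{2n}$. ∎

### 4.2 Finite convergence of the radar simplex method

We now show that the radar steps skip all but a few periods. The idea is to divide $(0,1]$ into intervals on which a suitable $H_Z$ has very few events. Wherever that homotopy has no event, the radar step discovers $Z$ and crosses the whole stretch.

**Definition 4** Let $\gamma\ge1$. A homotopy is *$\gamma$-polarized* on an interval $I$ if there are numbers $d_i>0$ and pairs $(\hat x(t),\hat s(t))$ for its data, affine in $t$, such that for all $t\in I$ and all $i$,

$$\frac1\gamma\le\frac{\hat x_i(t)}{d_i\alpha_i(t)}\le\gamma,\qquad\frac1\gamma\le\frac{d_i\hat s_i(t)}{\beta_i(t)}\le\gamma. \tag{9}$$

**Lemma 3** *Suppose that a homotopy is $\gamma$-polarized on $(t_0,t_1)$, where $0\le t_0\le t_1/2<\infty$, and let $\Gamma=4n\gamma^3$. Then there are at most $m+2$ positive numbers $\mu_k$ such that, for $t_0<t<t_1$,*

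$$R(t)\le Cn\gamma\Gamma\,\min\Big\{1,\ \Gamma^2\sum_k\min\{t/\mu_k,\ \mu_k/t\}\Big\},$$

*where $C$ is an absolute constant.*

**Proof:** Fix $t$ and $(x,s)\in\mathcal N(t)$.

(a) *The size of the pair.* By (2), $x^T\hat s+\hat x^Ts=x^Ts+\hat x^T\hat s\le2n\gamma^2t$. Together with (9) and $\alpha_i\beta_i=t$, this gives $x_i\le2n\gamma^3d_i\alpha_i$ and $s_i\le2n\gamma^3\beta_i/d_i$. Since $x_is_i\ge t/2$,

$$\frac1\Gamma\le\frac{x_i}{d_i\alpha_i}\le\Gamma,\qquad\frac1\Gamma\le\frac{d_is_i}{\beta_i}\le\Gamma. \tag{10}$$

(b) *The velocity for one basis.* For an affine function $z(t)=z'+tz''$, put $\delta_i[z]=tz''$ if $i\in P$, and $\delta_i[z]=z'$ if $i\in Z$. On the line of a basis $B$,

$$|\nu_{B,i}|=|\delta_i[x_i]|/x_i\qquad(i\in B).$$

Let $e(t)=\max\{t/t_1,\ t_0/t\}\le1$. For $j\in P$, the function $\hat x_j$ is affine in $t$, with values in $[0,\gamma d_j]$ on an interval of length at least $t_1/2$. For $j\in Z$, the function $\hat x_j/t$ is affine in $1/t$, with values in $[0,\gamma d_j]$ on an interval of length at least $1/(2t_0)$, which is infinite if $t_0=0$. In both cases

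$$|\delta_j[\hat x_j]|\le2\gamma d_j\alpha_j\,e(t)\le2\gamma\Gamma e(t)\,x_j.$$

Write $i\sim j$ if $i$ and $j$ belong to the same class of $(P,Z)$, and let $j\notin B$.

- If $i\sim j$, then $\delta_i[x_j]=0$. Hence $|\delta_i[x_j-\hat x_j]|\le2\gamma\Gamma e(t)x_j$.
- If $i\not\sim j$, then $\delta_i[x_j]=x_j$ and $\delta_i[\hat x_j]=\hat x_j-\delta_j[\hat x_j]$. Hence $|\delta_i[x_j-\hat x_j]|\le4\gamma\Gamma x_j$.

Let $\bar A=A_B^{-1}A$. The identity $x_i-\hat x_i=-\sum_{j\notin B}\bar A_{ij}(x_j-\hat x_j)$ holds along the whole line. Applying $\delta_i$ to it and writing $q_{ij}=|\bar A_{ij}|x_j/x_i$, we obtain

$$|\nu_{B,i}|\le2\gamma\Gamma e(t)\Big(1+\sum_{j\notin B,\ j\sim i}q_{ij}\Big)+4\gamma\Gamma\sum_{j\notin B,\ j\not\sim i}q_{ij}. \tag{11}$$

(c) *The average over bases.* Let $B'=(B\setminus\{i\})\cup\{j\}$. By Cramer's rule, $|\bar A_{ij}|=|\det A_{B'}/\det A_B|$. Also $x_j/x_i\le\sqrt2\,D_j/D_i$ on $\mathcal N(t)$. Therefore

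$$\pi_Bq_{ij}\le\sqrt{2\pi_B\pi_{B'}}.$$

For fixed $i$ and $j$ the map $B\mapsto B'$ is injective. By the Cauchy–Schwarz inequality, the sum of $\pi_Bq_{ij}$ over the bases that contain $i$ but not $j$ is at most $\sqrt2$.

Let $r$ be a most likely value of $|B\cap Z|$ under $\pi$, and let $\zeta$ be the probability that $|B\cap Z|\ne r$. If $i\not\sim j$, at least one of $|B\cap Z|$ and $|B'\cap Z|$ differs from $r$. The same sum is then at most $2\sqrt{2\zeta}$.

The bases that do not contain $i$ are treated symmetrically. Interchange $x$ with $s$ and $P$ with $Z$, and use

$$s_i-\hat s_i=\sum_{j\in B}\bar A_{ji}(s_j-\hat s_j),\qquad s_j/s_i\le\sqrt2\,D_i/D_j.$$

Altogether, (11) and its symmetric version give

$$\sum_B\pi_B|\nu_{B,i}|=O\big(n\gamma\Gamma\,(e(t)+\sqrt\zeta)\big). \tag{12}$$

(d) *The probability $\zeta$.* Let $M_P=A_PD_P^2A_P^T$ and $M_Z=A_ZD_Z^2A_Z^T$. Their sum is positive definite, so they can be diagonalized simultaneously by congruence. Let $\rho_1,\dots,\rho_m\in[0,\infty]$ be the Courant–Fischer min-max values of the quotient $y^TM_Zy/y^TM_Py$. The Cauchy–Binet formula gives

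$$\sum_B\pi_Bz^{|B\cap Z|}=\frac{\det(M_P+zM_Z)}{\det(M_P+M_Z)}=\prod_{k=1}^m\frac{1+z\rho_k}{1+\rho_k},$$

where a factor with $\rho_k=\infty$ equals $z$. Thus $|B\cap Z|$ has the law of a sum of independent Bernoulli variables with odds $\rho_k$. In particular, $\zeta\le\sum_k\min\{\rho_k,1/\rho_k\}$.

Define $\bar\rho_k$ in the same way, with $d_i$ in place of $D_i$. These numbers depend neither on $t$ nor on the pair. By (10), $D_i^2$ is within a factor $\Gamma^2$ of $d_i^2/t$ on $P$, and of $d_i^2t$ on $Z$. Hence $\rho_k$ is within a factor $\Gamma^4$ of $t^2\bar\rho_k$.

The values $\bar\rho_k\in\{0,\infty\}$ contribute nothing to the bound on $\zeta$. For the others, put $\mu_k=\bar\rho_k^{-1/2}$. Then

$$\sqrt\zeta\le\Gamma^2\sum_k\min\{t/\mu_k,\ \mu_k/t\}.$$

To account for $e(t)$, add $t_1$ to the list of the $\mu_k$, and also $t_0$ if it is positive. Since $e(t)\le1$ and $\zeta\le1$, the lemma follows from (12). ∎

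The next lemma is the polarized decomposition of [ADL+22], in the form that we need.

**Lemma 4** *The interval $(0,1]$ can be divided into at most $2S_\eta$ intervals, on each of which some $H_Z$ is $(2n/\eta)$-polarized. The intervals and the sets $Z$ do not depend on the grids.*

**Proof:** Shrink the intervals of Definition 1 so that they form a subdivision of $[0,n]$. On each of them, the chord $a+a'g$ of $\varphi_i$ lies below $\varphi_i$ and above the given affine function, hence above $\eta\varphi_i$. Since $\varphi_i$ is concave, nonnegative and nondecreasing, $a,a'\ge0$.

Let $(x^c(t),s^c(t))$ be the central path. By (4) with $\theta=1$ and $g=nt$, the coordinate $x_i^c(t)$ is within a factor $2n/\eta$ of $\max\{a,\ a'nt\}$. Cut the interval where the two terms of this maximum are equal, and take the common refinement over all $i$. This gives at most $2S_\eta$ intervals of values of $t$.

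On each of them, put $i\in P$ and $d_i=a$ if the first term is the larger one. Otherwise put $i\in Z$ and $d_i=a'n$. Since $s_i^c=t/x_i^c$, the central path satisfies (9).

Take for $(\hat x,\hat s)$ the chord of the central path over the interval. At the end $t=0$ use a limit point, which exists because $x^Ts^0+s^Tx^0$ is bounded along the path. After clearing denominators, the inequalities (9) are linear in $t$. They hold at both ends, and therefore on the whole chord. ∎

**Lemma 5 (Skipped periods)** *Let $p\ge1$. If some $H_Z$ has no event in $[2^{-p-1},2^{-p+1}]$, then Step 2 is not executed in period $p$.*

**Proof:** (By contradiction.) Put $t=2^{-p}$ and suppose that Step 2 starts at $t$. Regard the current basis $B$ and pair as a state of $H_Z$. Since there is no event, this state is valid on $[t/2,2t]$. By Lemma 1 b), its line passes through the unique valid pair at $2t$, and that pair has basis $B$.

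The preceding radar step started either at $t$ or at a value of at least $2t$. In the first case, it compared the pairs at $2t$ and $t$. Between these two pairs, a nonbasic $x_j$ decreases exactly when $j\in Z$, and a basic $s_i$ fails to decrease exactly when $i\in Z$. So Step 3 selected $Z$.

In the second case, the line of the radar step was valid at both $2t$ and $t$. It therefore passes through the same two pairs with the same basis, and these determine its set. That set is again $Z$.

In both cases $t^*\le t/2$, so Step 4 could not have moved to $t$. ∎

**Theorem 2** *Started from a pair that satisfies (3), the radar simplex method stops with probability one at an optimal pair of (1). For every $\eta\in(0,1]$, its expected number of iterations, including those of Step 1, is*

$$O\Big(n^{3/2}m\,\big(n\log n+\log(1/\eta)\big)\,S_\eta\Big).$$

*In particular, it is $O(n^{5/2}m\log n\cdot S)$.*

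**Proof:** We use an elementary estimate. For $K\ge2$ and at most $m+2$ real numbers $p_k$,

$$\int_{\mathbb R}\min\Big\{1,\ K\sum_k2^{-|p-p_k|}\Big\}\,dp=O(m\log K). \tag{13}$$

The same holds for the sum over the integers $p$. Both follow by bounding the minimum by $\sum_k\min\{1,K2^{-|p-p_k|}\}$.

The homotopy of Step 1 is $2$-polarized on $(0,1)$, with $d_i=x_i^0$. By Lemmas 2 and 3 and by (13), Step 1 takes $O(n^3m\log n)$ pivots in expectation. This is within the stated bound, since $S_\eta\ge n$.

Let $X_p$ be the number of pivots of Step 2 in period $p$, plus one for the radar step that follows. Put $X_p=0$ if the period is not executed. By Theorem 1,

$$\mathbb E X_p\le3n^{3/2}+1. \tag{14}$$

We also need a deterministic bound. Two valid pairs in the period $[t/2,t]$ have all their products in $[t/4,t]$. By (2) they satisfy $x_is_i'\le2nt$, and so $x_i/x_i'\le8n$. In $H_\emptyset$ we have $x_i\le\xi_i\le2x_i$, so each $\xi_i$ takes at most $\log_2(32n)$ values during the period. No state is visited twice, because its set of validity is an interval. Hence

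$$X_p\le N:=1+\big(2\log_2(32n)\big)^n. \tag{15}$$

Take the intervals of Lemma 4. Call $p$ *inner* if $[2^{-p-1},2^{-p+1}]$ lies in the interior of one of them. Each positive endpoint prevents at most three values of $p$ from being inner. By (14), the periods that are not inner contribute $O(n^{3/2}S_\eta)$ in total.

Now fix an interval that has an inner period. It satisfies $t_0\le t_1/2$, so Lemma 3 applies to its homotopy $H_Z$. Put $p_k=-\log_2\mu_k$. By Lemma 5, an inner period $p$ is executed only if $H_Z$ has an event in $[2^{-p-1},2^{-p+1}]$. Lemmas 2 and 3 and Markov's inequality give

$$\Pr(X_p>0)\le(n/\eta)^{O(1)}\sum_k2^{-|p-p_k|}.$$

By (15), $\mathbb EX_p\le N\Pr(X_p>0)$. Together with (14), this yields

$$\mathbb EX_p\le(3n^{3/2}+1)\min\Big\{1,\ N(n/\eta)^{O(1)}\sum_k2^{-|p-p_k|}\Big\}.$$

By (13), the inner periods of this interval contribute $O\big(n^{3/2}m(n\log n+\log(1/\eta))\big)$. Summing over at most $2S_\eta$ intervals proves the bound.

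The number of iterations has finite expectation, so it is finite with probability one. The method can stop only in Step 4, where it returns an optimal pair. ∎

## 5 Families of instances

We report no computational test. Instead, we evaluate the bound of Theorem 2 on several families.

### 5.1 Instances on which some path-following method is fast

For $0<\theta\le1$, the *wide neighborhood* with parameter $\theta$ is the set of feasible pairs with $x_is_i\ge\theta\,x^Ts/n$ for all $i$.

**Corollary 1** *Assume (3).*

*a) Suppose that a polygonal path with $T$ segments lies in the wide neighborhood with parameter $\theta$, and joins a pair with gap at least $n$ to an optimal pair. Then the expected number of iterations of the radar simplex method is*

$$O\Big(n^{5/2}m\,\big(n\log n+\log(1/\theta)\big)\,T\Big).$$

*b) Every terminating run takes at least $(S/n-1)/2$ iterations.*

**Proof:** a) The segments on which the gap is not constant have ranges of gaps that cover $[0,n]$. On each of them, $x_i$ is an affine function of the gap. By (4), $\sigma_{\theta/(2n)}(\varphi_i)\le T$ for every $i$. Now apply Theorem 2.

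b) After Step 1, a run with $K$ iterations traces a polygonal path with at most $2K$ segments. This path lies in the wide neighborhood with $\theta=1/2$ and starts at a gap of at least $n/2$. By concavity, one constant function approximates $\varphi_i$ on $[n/2,n]$ within a factor two. The argument of a) therefore gives $\sigma_{1/(4n)}(\varphi_i)\le2K+1$. ∎

The method does not need to know the path in a), or the parameters $\theta$ and $\eta$.

### 5.2 Instances with a structured matrix

We first recall the initialization of [VY96]. Suppose only that (1) has an optimal pair $(x^*,s^*)$, with $s^*=c-A^Ty^*$. Let $Az=b$, and let

$$M>2\max\{\|z\|_\infty,\ \|c\|_\infty,\ \|x^*\|_\infty,\ \|A^Ty^*\|_\infty\}.$$

For rational data, such an $M$ can be obtained from the input size. Its magnitude does not enter the bounds below. Consider

$$\min\{c^Tx+M\mathbf 1^Tx'\mid Ax-Ax'=b,\ \ x+x''=2M\mathbf 1,\ \ x,x',x''\ge0\}. \tag{16}$$

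The point $(M\mathbf1,\ M\mathbf 1-z,\ M\mathbf1)$ and the slacks $(c+M\mathbf1,\ M\mathbf1,\ M\mathbf1)$ form a pair. It satisfies (3) once the costs are divided by $M^2$.

The point $(x^*,\ 0,\ 2M\mathbf1-x^*)$ and the slacks $(s^*,\ M\mathbf1+A^Ty^*,\ 0)$ form an optimal pair, and its middle slacks are positive. Hence every optimal solution of (16) has $x'=0$ and solves (1).

An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. Let $\kappa(A)$ be the largest ratio between the absolute values of two nonzero entries of an elementary vector. Let $\kappa^*$ be the infimum of $\kappa$ over all positive scalings of the columns of $A$ [DHNV20].

**Corollary 2** *Suppose that (1) has an optimal solution, and apply the radar simplex method to (16) with $M$ as above. Whatever $b$ and $c$ are, the expected number of iterations is:*

*a) $O\big(n^{9/2}(n\log n+\log\kappa^*)\big)$;*

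*b) polynomial in $n$ alone, if (1) is a minimum-cost generalized flow problem.*

**Proof:** a) We use the circuit covering argument of [DKN+24] to show that any program satisfying (3) has

$$\sigma_\eta(\varphi_i)\le2n\qquad\text{for }\eta=\frac1{(n+1)n^2\kappa^2}.$$

Fix an optimal pair $(x^*,s^*)$. Let $h$ range over the elementary vectors with $h_i=1$ that are feasible directions at $x^*$. Let $\lambda(h)\in(0,\infty]$ be the largest feasible step along $h$, and for $g>0$ put

$$F(g)=\max\Big\{x_i^*,\ \max_h\min\{\lambda(h),\ g/(h^Ts^*)\}\Big\},$$

where $g/0=\infty$. Moving from $x^*$ along $h$ shows that $F\le\varphi_i$. Every feasible $x$ equals $x^*$ plus at most $n$ elementary vectors whose signs agree with those of $x-x^*$. Each of them is a feasible step of nonnegative cost. Hence $\varphi_i\le(n+1)F$.

The number $\lambda(h)$ is within a factor $\kappa$ of $\min\{x_j^*\mid h_j<0\}$. The number $h^Ts^*$ is within a factor $n\kappa$ of $\max\{s_j^*\mid h_j>0\}$. These replacements give a function $\tilde F$ within a factor $n\kappa$ of $F$.

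At each $g$, the function $\tilde F$ equals one of the at most $2n$ affine functions $x_j^*$ and $g/s_j^*$. Since $\tilde F$ is nondecreasing and $\tilde F(g)/g$ is nonincreasing, each of them agrees with $\tilde F$ on a single interval. The function $\tilde F/(n\kappa)$ then proves the claim.

The nonzero entries of an elementary vector of (16) either all have the same absolute value, or are those of an elementary vector of $A$ up to signs and repetitions. So (16) has the same $\kappa$ as $A$. This remains true when $x$, $x'$ and $x''$ are scaled alike, and scaling does not change $S_\eta$. Theorem 2, with $3n$ variables and $m+n$ equations, gives the bound.

b) By [DKN+24], a minimum-cost generalized flow problem with $n$ arcs and a finite optimum has $\sigma_\eta(\varphi_i)\le n^{O(1)}$ for some $\eta\ge n^{-O(1)}$.

Program (16) is of this kind, up to row operations and scaling of the variables. Indeed, the variables $x'$ are reversed arcs. Subtracting a multiple of the equation $x_j+x_j''=2M$ from the equation at the head of arc $j$ turns $x_j$ and $x_j''$ into two arcs that enter a new node. Now apply Theorem 2. ∎

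## 6 Conclusions

We have combined the next-break-point method on a randomly interpolated barrier with one line search per halving of the parameter. From a well-centered start, the resulting simplex method halves the parameter in $O(n^{3/2})$ expected pivots and terminates with probability one. On every instance, its expected number of iterations is within a polynomial factor of the straight line complexity. The guarantees of the layered least squares methods can thus be obtained, up to such a factor, with ratio tests and basis exchanges.

The result has definite limits. The iterates lie inside the original polyhedron, so nothing follows about its diameter or about pivot rules on its edges. The straight line complexity can be exponential in $n$, and by Corollary 1 b) so can the number of iterations. Finally, we have counted iterations in a model with exact real numbers, $n$ continuous random draws and rounding to powers of two. We have not studied bit complexity or practical performance.
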